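# Maximum $k$-cut and minimum $k$-section in random regular graphs of large degree: a linear defect for three colors and for many colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random $r$-regular graph on $N$ nodes, the maximum $k$-cut and the minimum $k$-section lie symmetrically about the size of a random cut in the orders $rN$ and $\sqrt r\,N$. Zdeborová and Boettcher conjectured that for $k=2$ the symmetry holds up to $o(N)$, and argued heuristically that for $k\ge3$ it stops after these two orders. We prove that it does stop there when $k=3$ and when $k$ is sufficiently large. For all large degrees, the defect is at least $N/51$ in the first case and at least $(1/8-o(1))N\log k$ in the second. For every $k\ge3$ and large $r$, we also show that the maximum $k$-cut falls below its two-term formula by a multiple of $N$ that does not shrink with $r$. It follows that the ground state energy of the $\pm J$ Potts model depends on the fraction of antiferromagnetic bonds.

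## 1. Introduction

The maximum $k$-cut $MC_k$ of a graph is the largest number of edges between groups in a partition of its nodes into $k$ groups. The minimum $k$-section $BW_k$ is the smallest such number when the groups have equal sizes. A random partition cuts a fraction $1-1/k$ of the edge set $E$, so the asymmetry between the two problems is measured by the defect
$$\Delta_k=2\Big(1-\frac1k\Big)|E|-MC_k-BW_k .$$
We study the uniformly random $r$-regular graph on $N$ nodes, with $N$ divisible by $k$ and $rN$ even. The limit $N\to\infty$ is always taken first, and "with high probability" refers to this limit.

Zdeborová and Boettcher [1] conjectured that $\Delta_2=o(N)$. For $k\ge3$ they observed that the replica formulas of Kanter and Sompolinsky [2] give a symmetry in the first two orders in $r$. They argued from the cavity equations that it extends no further. The first half of this picture follows from the work of Sen [3]: there is a constant $P_k>0$ such that, with high probability,
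$$\frac{MC_k}{N}=\Big(1-\frac1k\Big)\frac r2+P_k\sqrt r+o(\sqrt r),\qquad \frac{BW_k}{N}=\Big(1-\frac1k\Big)\frac r2-P_k\sqrt r+o(\sqrt r).\tag{1}$$

We show how far these formulas can be improved. Put
$$c_k=\frac{k(k-2)}{8(k-1)}\,P_k^2,\qquad \epsilon_r=C_k\,r^{-1/10}\log^3r,$$
where $C_k$ is a sufficiently large constant depending only on $k$.

**Theorem 1.** *For every $k\ge3$ and every $r\ge r_0(k)$, with high probability,*
$$\frac{MC_k}{N}\le\Big(1-\frac1k\Big)\frac r2+P_k\sqrt r-c_k+\epsilon_r .$$

**Theorem 2.** *(a) For every sufficiently large $r$, with high probability,*
$$\Delta_3\ge(c_3-\epsilon_r)N\ge N/51 .$$
*(b) For every $\eta>0$, every $k\ge k_0(\eta)$ and every $r\ge r_0(k,\eta)$, with high probability,*
$$\Delta_k\ge(1/8-\eta)\,N\log k .$$

Thus the error in the first formula of (1) cannot be made $o(1)$ for any $k\ge3$. For three colors and for many colors, the errors in the two formulas do not cancel. We do not settle the latter question for intermediate $k$. We say nothing about $k=2$, where $c_k$ vanishes.

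## 2. Statistical physics formulation

Let $\Sigma=[k]^N$, and let $\Sigma_0\subset\Sigma$ be the set of balanced colorings, which use each color $N/k$ times. Consider the energy
$$H(\sigma)=\sum_{uv\in E}J_{uv}W(\sigma_u,\sigma_v),\qquad W(a,c)=\mathbf 1\{a=c\}-\frac1k .$$
The signs $J_{uv}$ are independent, equal to $-1$ with probability $\rho$ and to $+1$ otherwise. Our convention is to maximize $H$, and we write $e_N(\rho)=N^{-1}\mathbb E\max_{\Sigma_0}H$. Then
$$BW_k=\Big(1-\frac1k\Big)|E|-\max_{\Sigma_0}H\quad(\rho=0),\qquad MC_k=\Big(1-\frac1k\Big)|E|+\max_{\Sigma}H\quad(\rho=1).$$

The constant $P_k$ is the ground state energy of the balanced Potts spin glass. With independent standard Gaussians $g_{uv}$, set
$$X(\sigma)=\frac1{\sqrt{2N}}\sum_{u,v}g_{uv}W(\sigma_u,\sigma_v),\qquad \varphi(\beta)=\lim_{N\to\infty}\frac1N\mathbb E\log\sum_{\sigma\in\Sigma_0}e^{\beta X(\sigma)},$$
and $P_k=\lim_{\beta\to\infty}\varphi(\beta)/\beta$. The limit $\varphi$ exists [6, 7]. It is convex and $P_k$-Lipschitz, and $\varphi(\beta)\ge\beta P_k$. A union bound gives $P_k\le1$.

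The general form of the conjecture in [1] states that, for $k=2$, the ground state energy is asymptotically independent of $\rho$. Part (a) below shows that the analogous statement fails at large degree for every $k\ge3$.

**Theorem 3.** *Let $k\ge3$ and $r\ge r_0(k)$. The following hold up to $o(1)$ as $N\to\infty$.*

*(a) $|e_N(1/2)-P_k\sqrt r|\le\epsilon_r$, whereas $e_N(1)\le P_k\sqrt r-c_k+\epsilon_r$.*

*(b) If $k=3$ and $\rho\le1/2$, then $e_N(\rho)\ge P_k\sqrt r-\epsilon_r$.*

*(c) If $\eta>0$, $k\ge k_0(\eta)$, $r\ge r_0(k,\eta)$ and $\rho\le1/2$, then $e_N(\rho)\ge P_k\sqrt r-\eta\log k$.*

We work in the configuration model. Both optima change by $O(1)$ when two edges are switched, so they concentrate by Azuma's inequality. For fixed $r$, the graph is simple with probability bounded away from zero. It is therefore enough to bound expectations. In particular, Theorem 2 follows from Theorem 1, Theorem 3 at $\rho=0$, and the lower bounds on $c_k$ in Section 5.

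## 3. Previous results

Dembo, Montanari and Sen [4] proved (1) for $k=2$. For general $k$, Coja-Oghlan, Moore and Sanwalani [5] found the order $\sqrt r$ of the second term of the maximum $k$-cut in Erdős–Rényi graphs. Formula (1) follows from Lemma 2.2, Theorem 1.1 and Proposition 1.2 of [3]. Panchenko [6] proved a Parisi formula for $\varphi$, and Bates and Sohn [7] reduced it to color-symmetric order parameters.

At fixed degree, Huang [8] proved convergence of the maximum bisection ratio. Aronow and Lopatto [9] showed that the maximum cut and the maximum bisection of random regular graphs agree up to $o(N)$. The Mézard–Parisi formula for diluted Potts models is treated in [10]. To our knowledge, no earlier result detects a nonzero third term in (1), or bounds $\Delta_k/N$ away from zero uniformly in the degree.

Several of our tools are borrowed. Interpolation on unmatched half-edges comes from [11, 12], and the Potts model with random permutations on the edges is studied in [13]. We use Guerra's interpolation [14], and the Ghirlanda–Guerra identities with their consequences [6, 15]. Lemma 7 is a form of the edge–vertex entropy inequality [16]. Lemma 8 starts from the pinning argument of [17, 18]; its conclusion matches, up to logarithms, the quadratic decay of the entropy predicted for Ising spins in [19].

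## 4. Theoretical arguments

We replace a Gaussian model by the graph one edge at a time, at a temperature low enough for the entropy to be negligible. The second cumulants of the two models match, so the difference is governed by a third cumulant, which enters with the sign of $J$. For the antiferromagnet, we may insert a random permutation on each new edge, and this makes the third cumulant strictly positive. For the ferromagnet, it remains to show that the third cumulant is not appreciably negative. Only this last step restricts $k$.

The graph has inverse temperature $b$, which is at most a small absolute constant, and $\beta=b\sqrt r$. Constants $C$ and $O(\cdot)$ are absolute, while $C_k$ and $O_k(\cdot)$ may depend on $k$. The symbol $o(1)$ refers to $N\to\infty$ with $k,r,b$ fixed. We write $\gamma=(k-1)/k^2$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm.

### 4.1. The interpolating models

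Put the $L=rN$ half-edges in uniformly random order. Fix an even integer $B\sim N^{2/3}$ and let $M=(L-B)/2$. A *state* is a pair $(m,g)$ with $g$ even and $2m+g\le L-B$. It divides the half-edges into three groups:

- The first $2m$ are paired consecutively into signed edges, which define $H$.
- The last $g$ form the *pool*.
- The others form the *buffer* and carry no interaction.

Write $\sigma_i$ for the color of the node that owns half-edge $i$. The pool carries the energy
$$Y_g(\sigma)=\frac{x}{\sqrt{2g}}\sum_{i,j\in\text{pool}}Z_{ij}(\sigma_i,\sigma_j),\qquad 0<x\le2,$$
with $Y_0=0$. The $Z_{ij}$ are independent copies of a centered Gaussian field on $[k]^2$, of one of two kinds. The *plain* field is $W$ times a standard Gaussian. The *permuted* field has the covariance of $W(a,\pi c)$ for a uniform permutation $\pi$ of the colors:
$$\mathbb E\,Z(a,c)Z(a',c')=\frac{W(a,a')W(c,c')}{k-1}.\tag{2}$$
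Let $\tilde X$ be defined like $X$, with permuted fields in place of $g_{uv}W$.

Let
$$F(m,g)=\mathbb E\log\sum_\sigma\exp\big(bH+bY_g+H^{\rm pert}\big),$$
where $H^{\rm pert}$ is a small independent perturbation described in Section 4.2. We sum over $\Sigma_0$ when using plain fields and over $\Sigma$ when using permuted fields. Brackets $\langle\cdot\rangle$ denote averages over independent replicas $\sigma^1,\sigma^2,\dots$ from the Gibbs measure.

Let $f$ be a bounded function of two nodes $u,v$ and at most three replicas. We write $[f]$ for $\mathbb E\langle f\rangle$ when $u,v$ are independent uniform nodes. We write $[f]_B$ when $u,v$ own two distinct buffer half-edges. Since $W$ is a positive semidefinite kernel and the buffer is exchangeable,
$$[W(\sigma_u,\sigma_v)]_B\ge-o(1).\tag{3}$$

With $A_\ell=\mathbf 1\{\sigma^\ell_u=\sigma^\ell_v\}$, define
$$\delta=\tfrac12(A_1-A_2)^2,\qquad \tau=\tfrac13(A_1+A_2+A_3)-(A_1A_2+A_1A_3+A_2A_3)+2A_1A_2A_3 .$$
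If $y=\langle A_1\rangle$, then $\langle\delta\rangle=\langle|\tau|\rangle=y(1-y)$ and $\langle\tau\rangle=y(1-y)(1-2y)$. The cumulant expansion of a Bernoulli variable gives
$$\log\langle e^{bJW(\sigma_u,\sigma_v)}\rangle=bJ\Big(y-\frac1k\Big)+\frac{b^2}2\langle\delta\rangle+\frac{b^3}6J\langle\tau\rangle+O(b^4)\langle\delta\rangle .\tag{4}$$
Let $\tilde\delta$ and $\tilde\tau$ be obtained by replacing every $\sigma_v^\ell$ by $\pi\sigma_v^\ell$ and averaging over $\pi$.

**Lemma 4.** *Let $f\ge0$. Placing one or both half-edges in the pool instead of the buffer multiplies $[f]_B$ by $1+O(b^2)$. Moreover, $[f]_B=(1+O(b))[f]+o(1)$.*

*Proof.* Let $Y$ be a centered Gaussian process of variance $O(1)$ that is independent of the model given the ordering. For $n\le3$ and any fixed replicas,
$$\mathbb E_Y\frac{e^{b(Y(\sigma^1)+\dots+Y(\sigma^n))}}{\langle e^{bY}\rangle^n}=1+O(b^2).\tag{5}$$
The upper bound follows from $\langle e^{bY}\rangle\ge e^{b\langle Y\rangle}$. For the lower bound, Jensen's inequality shows that the left side is at least $\langle\mathbb E_Ye^{bY}\rangle^{-n}$.

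Each of $Y_g$ and $Y_{g+2}$ is distributed as $\sqrt{g/(g+2)}\,Y_g$ plus such a process. Hence, for fixed positions in the ordering, changing $g$ by two multiplies $\mathbb E\langle f\rangle$ by $1+O(b^2)$. Adding or deleting an edge multiplies it by $1+O(b)$.

By exchangeability, pool half-edges may be taken among the first two of the pool. Decrease $g$ by two, so that they enter the buffer. Exchange them with half-edges of the original buffer, and then restore $g$. This proves the first claim.

For the second claim, note that two uniform positions in the ordering give two uniform nodes. With probability $1-o(1)$, the positions are distinct and not on the same edge. Apply the same procedure, also deleting and restoring up to two edges. ∎

Applying the lemma to positive and negative parts gives
$$[\tau]_B=[\tau]+O(b)[\delta]+o(1),\tag{6}$$
and likewise for $\tilde\tau$ and $\tilde\delta$.

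**Lemma 5.** *For plain fields,*
$$F(m,g+2)-F(m,g)=\frac{b^2x^2}2\big(1+O(b^2)\big)[\delta]_B+O\Big(\frac1{g+1}\Big),$$
*where the bracket is taken in state $(m,g)$. For permuted fields, the same holds with $\tilde\delta$.*

*Proof.* Interpolate between independent copies of $Y_g$ and $Y_{g+2}$. By Gaussian integration by parts, the derivative is
$$\frac{b^2x^2}{2}\,\mathbb E\Big\langle\frac1{2(g+2)}\sum_{\rm new}\delta_{ij}-\frac1{g(g+2)}\sum_{\rm old}\delta_{ij}\Big\rangle .$$
The second sum is over the $g^2$ ordered pairs in the old pool. The first is over the $4g+4$ further pairs in the enlarged pool.

By (5) and Lemma 4, a pair of distinct half-edges with at least one in the old pool has $\mathbb E\langle\delta_{ij}\rangle=(1+O(b^2))[\delta]_B$. These pairs have total coefficients $2$ and $-1$ in the two sums, up to $O(1/(g+1))$. The remaining pairs contribute $O(1/(g+1))$. ∎

We shall move from $(0,L-B)$ to $(M,0)$ in $M$ steps $(m,g+2)\to(m+1,g)$, comparing both ends of each step with $(m,g)$. The errors $O(1/(g+1))$ sum to $o(N)$. A pool containing all $L$ half-edges would carry exactly $x\sqrt r\,X$ or $x\sqrt r\,\tilde X$ in law. Thus, up to $o(N)$, the initial free energy is that of the Gaussian model at inverse temperature $x\beta$.

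### 4.2. Three tools

**Overlaps.** Let $d_{\ell\ell'}$ be the fraction of nodes at which $\sigma^\ell$ and $\sigma^{\ell'}$ differ. Let $S^{\ell\ell'}_{ac}$ be $k$ times the fraction of nodes with $(\sigma^\ell_u,\sigma^{\ell'}_u)=(a,c)$. The overlap $q_{\ell\ell'}=1-\frac k{k-1}d_{\ell\ell'}$ is an inner product of unit vectors.

We take for $H^{\rm pert}$ the standard Gaussian perturbation. On $\Sigma$ it is the scalar version for $q$ [15, Chapter 3], and on $\Sigma_0$ it is the matrix version [6, Section 5]. It has variance $O(N^{2/3})$, so $\mathbb E\max|H^{\rm pert}|=o(N)$. It depends on auxiliary parameters, and the errors in the Ghirlanda–Guerra identities tend to zero on average over these parameters.

The only property required of the model is that its log partition function has fluctuations $O(\sqrt N)$. Here this follows from Gaussian concentration and Azuma's inequality, because transposing two half-edges or changing a sign alters the Gaussian average of the log partition function by $O(1)$.

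A *limit point* means a subsequential limit in law of the joint color frequencies of the replicas, along parameters for which those errors vanish. In every limit point the following hold [15, Chapter 2; 6, Theorem 3], with $\zeta$ denoting the law of $d_{12}$.

- **(O1)** Given $d_{12}$, each of $d_{13}$ and $d_{23}$ has the law of an equal mixture of $\zeta$ and the point mass at $d_{12}$.
- **(O2)** The two largest of $d_{12},d_{13},d_{23}$ are equal, and $q_{12}\ge0$.
- **(O3)** On $\Sigma_0$, the matrix $S^{12}$ is symmetric and positive semidefinite. It is a deterministic function of $d_{12}$, nonincreasing in the semidefinite order.

An inequality between brackets that holds in all limit points also holds at finite $N$, with an error whose mean over the parameters is $o(1)$. This is uniform in the state and in $\rho$, since otherwise we could extract a violating sequence. All our other estimates are uniform in the parameters. We therefore average over them at the end and do not mention them again.

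**The permuted Gaussian model.** By (2), the covariance of $\tilde X$ is $N\gamma q^2/2$.

**Lemma 6.** *For all $\beta>0$, we have $N^{-1}\mathbb E\log\sum_{\sigma\in\Sigma}e^{\beta\tilde X(\sigma)}\le\varphi(\beta)$.*

*Proof.* In our normalization, Bates and Sohn [7, Theorem 1.3 and (1.36)] prove that $\varphi(\beta)$ is the infimum of
$$\mathbb E\log\sum_\alpha w_\alpha\sum_{a\in[k]}e^{\beta z_\alpha(a)}-\frac1N\mathbb E\log\sum_\alpha w_\alpha e^{\beta\sqrt N y_\alpha},\tag{7}$$
an expression that does not depend on $N$. The infimum is over Ruelle cascades $(w_\alpha)$ of finite depth and overlaps $Q_{\alpha\alpha'}\in[0,1]$ that are nondecreasing functions of the branching level, with $Q_{\alpha\alpha}=1$. The Gaussian fields $z$ and $y$ have covariances $Q_{\alpha\alpha'}W(a,a')/k$ and $\gamma Q_{\alpha\alpha'}^2/2$.

Compare $\tilde X(\sigma)+\sqrt N y_\alpha$ with $\sum_uz_{u,\alpha}(\sigma_u)$, where the $z_u$ are independent copies of $z$. The first covariance minus the second is $\frac{N\gamma}2(q-Q_{\alpha\alpha'})^2$. This is nonnegative and vanishes on the diagonal. Guerra's interpolation therefore bounds the free energy of $\tilde X$ by (7). ∎

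**Counting.** We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 7.** *Fix a finite set $\Omega$. With high probability, the following holds for all labelings $\omega\in\Omega^N$ simultaneously. Let $\nu$ be the empirical law of $\omega$, and let $f:\Omega^2\to\mathbb R$ be any symmetric function with mean zero under $\nu\otimes\nu$. Then*
$$\frac1{|E|}\sum_{uv\in E}J_{uv}f(\omega_u,\omega_v)\le2\sqrt{\frac{\mathrm{Ent}(\nu)\,\mathbb E_{\nu\otimes\nu}f^2}{r}}+\|f\|_\infty\Big(\frac{\mathrm{Ent}(\nu)}r+o(1)\Big).$$

*Proof.* Fix $\omega$. By Stirling's formula, the triples $(\omega_u,\omega_v,J_{uv})$ have a given empirical law with probability at most $\exp(-\frac{rN}2I+O(\log N))$. Here $I$ is the relative entropy of that law with respect to the product of $\nu\otimes\nu$ and the law of $J$.

A union bound gives $I\le2\,\mathrm{Ent}(\nu)/r+o(1)$ for all $\omega$. The variational formula for relative entropy, combined with Bernstein's bound on the moment generating function, bounds the empirical mean of $Jf$ by $\sqrt{2I\,\mathbb Ef^2}+\|f\|_\infty I/3$. ∎

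### 4.3. The entropy and the spin glass

**Lemma 8.** *Let $\beta\ge\beta_0(k)$ and let $\rho$ be arbitrary. The Gibbs measure $\mu$ in state $(M,0)$ satisfies*
$$N^{-1}\mathbb E\,\mathrm{Ent}(\mu)\le C_k\beta^{-2}\log^3\beta+o(1).$$

*Proof.* Let $\Pi$ contain each node independently with probability $p$. Put
$$h(p)=\frac1N\sum_v\mathbb E\,\mathrm{Ent}(\sigma_v\mid\sigma_{\Pi\setminus\{v\}}).$$
The chain rule in a random order gives $N^{-1}\mathbb E\,\mathrm{Ent}(\mu)=\int_0^1h$. Differentiating in $p$ gives, with $I$ denoting mutual information,
$$-h'(p)=\frac1N\sum_{u\ne v}\mathbb E\,I(\sigma_u;\sigma_v\mid\sigma_{\Pi\setminus\{u,v\}})\ge\frac1N\sum_{u\ne v}\mathbb E\,I(\sigma_u;\sigma_v\mid\sigma_\Pi).\tag{8}$$
In this proof, errors that depend on $p$ are $o(1)$ in $L^1(dp)$.

The expected number of loops and repeated edges is bounded. Keeping only the edges in (8), we get $-h'\ge r\,\mathbb E\,I(\sigma_u;\sigma_v\mid\sigma_\Pi)-o(1)$, where $uv$ is the last edge.

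Let $\mu'$ be the Gibbs measure without this edge. Given $\mu'$ and the enlarged buffer, $u$ and $v$ own a uniform pair of buffer half-edges. Applying (8) to $\mu'$ and integrating, the mean conditional mutual information of this pair is $O_k(r^2N/B^2+r/B)=o(1)$.

Let $p_u,p_v$ be the marginals of $\mu'$ given $\sigma_\Pi$. By Pinsker's inequality, the conditional law of $(\sigma_u,\sigma_v)$ under $\mu$ is within $o(1)$, in mean total variation, of
$$Q(a,c)\propto p_u(a)p_v(c)e^{bJ\mathbf 1\{a=c\}} .$$
By uniform continuity, we may compute the mutual information using $Q$.

Relative entropy dominates squared Hellinger distance. Hence the mutual information of $Q$ is at least the squared distance of the matrix $(\sqrt{Q(a,c)})$ from the rank-one matrices. This matrix has norm one, so that distance is at least the absolute value of each $2\times2$ minor. The principal minors give
$$I(Q)\ge C^{-1}b^2\,p_u(a)p_u(c)\,p_v(a)p_v(c)\qquad(a\ne c).$$

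Averaging the right side over the buffer pair produces a square. Let $s(p)$ be the mean, over nodes and all randomness, of the probability that two independent samples from $\mu(\cdot\mid\sigma_\Pi)$ differ at the node. The density of $\mu$ with respect to $\mu'$ lies in $[e^{-b},e^b]$, and the endpoint of a uniform edge is asymptotically a uniform node. Summing over $a\ne c$ and applying Cauchy–Schwarz therefore gives
$$-h'(p)\ge C_k^{-1}\beta^2s(p)^2-o(1).$$

Fano's inequality and concavity give $(1-p)h\le C_k\,s\log(e/s)$. As long as $p\le1/2$ and $h(p)\ge\beta^{-2}$, it follows that $s\ge h/(C_k\log\beta)$. In that range,
$$(1/h)'\ge\frac{\beta^2}{C_k\log^2\beta}-o(1).$$
Since $h$ is nonincreasing, integration gives $h(p)\le C_k\log^2\beta/(\beta^2p)$ for $\beta^{-2}\le p\le1/2$ and large $N$. Use $h\le\log k$ below this range and $h\le h(1/2)$ above it, and integrate over $p$. ∎

Since the free energy is the entropy plus the mean exponent, on $\Sigma_0$ we obtain
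$$\frac{F(M,0)}N-C_k\frac{\log^3\beta}{\beta^2}-o(1)\le b\,e_N(\rho)\le\frac{F(M,0)}N+o(1).\tag{9}$$

Now take $\rho=1/2$ and plain fields. The odd terms of (4) average to zero, so
$$F(m+1,g)-F(m,g)=\frac{b^2}2\big(1+O(b^2)\big)[\delta]_B .$$
By Lemma 5, up to errors summing to $o(N)$, every step of the interpolation increases $F$ if $x^2=1-Cb^2$ and decreases it if $x^2=1+Cb^2$. Hence
$$\big|F(M,0)/N-\varphi(\beta)\big|\le C\beta b^2+o(1)\qquad(\rho=1/2).\tag{10}$$

Apply (9) and (10) at two fixed values $\beta<\beta'$. Letting $N\to\infty$, then $r\to\infty$, and then $\beta'\to\infty$ yields
$$0\le\varphi(\beta)-\beta P_k\le C_k\beta^{-2}\log^3\beta .\tag{11}$$

From now on we fix
$$b=r^{-3/10},\qquad\beta=r^{1/5},\qquad\text{so that}\qquad \beta b=\frac1{b\beta^2}=r^{-1/10}.$$
Dividing (9)–(11) by $b$ proves the first claim of Theorem 3(a).

### 4.4. The antiferromagnet

Here $\rho=1$, the fields are permuted, and the colorings are unconstrained. Let $K=k(k-2)/(k-1)=(1-2/k)/\gamma$.

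**Lemma 9.** *In every state, $[\tilde\tau]\ge\frac{3K}8[\tilde\delta]^2-o(1)$.*

*Proof.* Fix three colorings and let $W_\ell=W(\sigma^\ell_u,\pi\sigma^\ell_v)$. By (2), the average of $W_1W_2$ over $\pi,u,v$ is $\gamma q_{12}^2$. So the average of $\tilde\delta$ over $u,v$ is $\gamma D_{12}$, where $D_{\ell\ell'}=1-q_{\ell\ell'}^2$.

Let $\bar e_a=e_a-\mathbf 1/k$, so that $W(a,\pi c)=\bar e_a\cdot\pi\bar e_c$. The permutation-invariant tensors in $(\mathbf 1^\perp)^{\otimes3}$ are the multiples of $\sum_a\bar e_a^{\otimes3}$. Projecting onto this tensor gives
$$\mathbb E_\pi W_1W_2W_3=\gamma(1-2/k)\,t_ut_v .$$
Here $t_u$ equals $1$, $-\frac1{k-1}$ or $\frac2{(k-1)(k-2)}$ according as the replicas show one, two or three colors at $u$.

Let $t$ be the average of $t_u$ over the nodes. Checking the three cases gives $2t\ge q_{12}+q_{13}+q_{23}-1$. Substituting $A_\ell=W_\ell+1/k$ in $\tau$ shows that the average of $\tilde\tau$ over $u,v$ is $\gamma(1-2/k)G$, where
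$$G=1-q_{12}^2-q_{13}^2-q_{23}^2+2t^2 .$$

We claim that in every limit point $G\ge\Psi/8$, where
$$\Psi=2(D_{12}D_{13}+D_{12}D_{23}+D_{13}D_{23})-D_{12}^2-D_{13}^2-D_{23}^2 .$$
By (O2), the three overlaps are $q,q,p$ with $0\le q\le p\le1$. Then $\Psi=\psi(1-p^2,1-q^2)$, where $\psi(s,w)=s(4w-s)$. This function is homogeneous of degree two and nondecreasing in each variable on $0\le s\le w$.

If $p+2q\ge1$, the bound on $t$ gives
$$G\ge1-p^2-2q^2+\tfrac12(p+2q-1)^2=\tfrac12\psi(1-p,1-q)\ge\Psi/8 .$$
If $p+2q<1$, then $4q^2\le1-p^2$, and so $G\ge(1-p^2)/2\ge\Psi/8$. This proves the claim.

Finally, (O1) gives $\mathbb ED_{12}D_{13}=\frac12\mathbb ED_{12}^2+\frac12(\mathbb ED_{12})^2$. Thus $\mathbb E\Psi=3(\mathbb ED_{12})^2$, and the lemma follows. ∎

*Proof of Theorem 1.* Adding an antiferromagnetic edge changes the log partition function by
$$\frac bk-\sum_{j\ge1}\frac{(1-e^{-b})^j}j\langle A_1\cdots A_j\rangle .$$
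Let $\nu_j$ be the empirical law of $(\sigma^1_i,\dots,\sigma^j_i)$ over the buffer. The average of $A_1\cdots A_j$ over buffer pairs is $\|\nu_j\|^2+O(1/B)$. With a permutation $\pi$ on the new edge, $\|\nu_j\|^2$ is replaced by $\nu_j\cdot\pi\nu_j$, which is no larger.

Thus inserting a permutation can only increase the mean increment, up to $o(1)$. We apply (4) to the permuted edge and average over $\pi$, which removes the linear term:
$$F(m+1,g)-F(m,g)\le\frac{b^2}2\big(1+O(b^2)\big)[\tilde\delta]_B-\frac{b^3}6[\tilde\tau]_B+o(1).$$

Choose $x^2=1-\lambda/\sqrt r$ with $\lambda=KP_k/2$. Lemmas 4, 5 and 9, together with (6), give
$$F(m+1,g)-F(m,g+2)\le\frac{b^2\lambda'}{2\sqrt r}[\tilde\delta]-\frac{Kb^3}{16}[\tilde\delta]^2\le\frac{b\lambda'^2}{Kr},$$
up to errors summing to $o(N)$. Here $\lambda'=\lambda+O_k(r^{-1/10})$, because $b^2\sqrt r=r^{-1/10}$. The last inequality comes from maximizing over the value of $[\tilde\delta]$.

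Sum over the $M\le rN/2$ steps, and apply Lemma 6 and (11) to the initial state. We obtain
$$\frac1N\mathbb E\max_\Sigma H\le\frac{\varphi(x\beta)}b+\frac{\lambda'^2}{2K}+o(1)\le P_k\sqrt r-\frac{\lambda P_k}2+\frac{\lambda^2}{2K}+O_k(r^{-1/10}\log^3r)+o(1).$$
The two terms containing $\lambda$ add up to $-KP_k^2/8=-c_k$. This proves Theorem 1. Since $\Sigma_0\subset\Sigma$, it also completes Theorem 3(a). ∎

### 4.5. From the spin glass to the ferromagnet

Return to $\Sigma_0$ and state $(M,0)$, and let $\theta=1-2\rho\in[0,1]$. For the rest of Section 4, square brackets refer to state $(M-1,0)$.

Differentiating the Bernoulli cumulant generating function, the mean of $JW$ on the last edge is
$$\theta[W]_B+b\big(1+O(b)\big)[\delta]_B .$$
By Lemma 7 this is at most $C_k/\sqrt r$. Using (3) and Lemma 4, we get
$$[\delta]\le C_k/\beta+o(1).\tag{12}$$

By (4), the derivative of the free energy in $\theta$ is
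$$\partial_\theta F=M\Big(b[W]_B+\frac{b^3}6[\tau]_B+O(b^4)[\delta]_B\Big).$$
Use (3), (6) and (12), and integrate from $\theta=0$, where (10) applies. The result is
$$\frac{F(M,0)}{bN}\ge P_k\sqrt r+\frac{\beta^2}{12}\int_0^\theta[\tau]\,d\theta'-O_k(r^{-1/10})-o(1).\tag{13}$$

In view of (9), it remains to bound $[\tau]$ from below. For three balanced colorings, let $n(a,c,c')$ be $k$ times the fraction of nodes with colors $(a,c,c')$. All one-dimensional marginals of $n$ equal one. The average $T$ of $\tau$ over $u,v$ satisfies
$$k^2T=k-\|S^{12}\|^2-\|S^{13}\|^2-\|S^{23}\|^2+2\|n\|^2=k-n\cdot\Gamma n,\tag{14}$$
where $\Gamma(y,z)=1$ if $y,z\in[k]^3$ are at Hamming distance at most one, and $\Gamma(y,z)=0$ otherwise.

### 4.6. Three colors

The next lemma says that $T\ge0$ when $k=3$. With (9) and (13), it proves Theorem 3(b).

**Lemma 10.** *If $n\ge0$ on $\{0,1,2\}^3$ has all one-dimensional marginals equal to one, then $n\cdot\Gamma n\le3$.*

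*Proof.* Let $n$ be a maximizer, and suppose that $n\cdot\Gamma n>3$. Let $\xi$ be a signed measure with unit marginals whose positive part lies in the support of $n$. Then $n+\varepsilon(n-\xi)$ is admissible for small $\varepsilon>0$, so maximality gives
$$\xi\cdot\Gamma n\ge n\cdot\Gamma n>3.\tag{15}$$

We also need a counting identity. Fix a color, and let $n_j$ be the mass of the points with exactly $j$ coordinates of that color. Since $\sum_jn_j=\sum_jjn_j=3$,
$$n_0=n_2+2n_3.\tag{16}$$

Some support point has $\Gamma n>1$. Relabeling colors separately in each coordinate, we may call it $000$. By (16) for color $0$, the cube $\{1,2\}^3$ has mass greater than one. Hence the support within this cube is not contained in a face.

Nor does the support within the cube contain two opposite corners. Otherwise, unit masses at these corners and at $000$ would contradict (15), because the three Hamming balls of radius one are disjoint.

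The support within the cube therefore contains two points at distance two, and a third point outside the face that they span. The third is opposite to neither, so it is at distance two from both. After relabeling, the three points are $211,121,112$. Their opposites $122,212,221$ have no mass.

Let $\xi$ equal $1$ at $000,211,121,112$, equal $-1$ at $111$, and vanish elsewhere. It has unit marginals. On the support of $n$ we have $\Gamma\xi\le1$, except at $111$, where $\Gamma\xi=2$. Moreover, $\Gamma\xi=0$ at $022,202,220$. Thus
$$\xi\cdot\Gamma n\le3+n(111)-n(022)-n(202)-n(220).$$
If $n(111)=0$, this contradicts (15). If $n(111)>0$, then $n(222)=0$, and (16) for color $2$ gives $n(022)+n(202)+n(220)\ge n(111)$. This again contradicts (15). ∎

### 4.7. Many colors

We now prove Theorem 3(c). Fix a large $k$, take $r\ge r_0(k)$, and consider any limit point with $\theta\in[0,1]$. Here $o_k(1)$ denotes a quantity bounded in absolute value by a function of $k$ alone that tends to zero as $k\to\infty$.

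For a pair of replicas with matrix $S$ and distance $d$, put
$$U=I-S,\qquad V=\|U\|^2/k,\qquad\kappa_a=\sum_cS_{ac}^2 .$$
The matrix $S$ is doubly stochastic, so (O3) gives $0\preceq U\preceq I$. Since $d=\operatorname{tr}U/k$, we have $d^2\le V\le d$. Also, $V$ is a nondecreasing function of $d$.

The first step shows that almost every color class is either nearly preserved or thoroughly dispersed between two replicas.

**Lemma 11.** *There is a deterministic $\varepsilon=o_k(1)$ such that, almost surely, all but $\varepsilon k$ colors $a$ satisfy $\kappa_a\le\varepsilon^4$ or $\kappa_a\ge1-\varepsilon$.*

*Proof.* By (12), (13) and $|[\tau]|\le[\delta]$, we have $F/(bN)\ge P_k\sqrt r-O_k(\beta)$. The colorings of Gibbs weight below $k^{-2N}$ have total weight at most $k^{-N}$. By concentration, a sampled coloring therefore satisfies $H/N\ge P_k\sqrt r-O_k(r^{3/10})$ with high probability.

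Define the normalized energy of color $a$ by
$$z_a(\sigma)=\frac{k^{3/2}}2\sqrt{\frac r{\log k}}\cdot\frac1{|E|}\sum_{uv\in E}J_{uv}W(\sigma_u,a)W(\sigma_v,a).$$
We have $\sum_aW(c,a)W(c',a)=W(c,c')$. The bound (20) on $P_k$, proved independently in Section 5, then gives $k^{-1}\sum_az_a\ge1-o_k(1)$.

Apply Lemma 7 to $f(c,c')=\sum_aw_aW(c,a)W(c',a)$. Centering in each variable is an orthogonal projection, so $\mathbb Ef^2\le\|w\|^2/k^2$. As this holds for every $w$, we get $k^{-1}\sum_az_a^2\le1+o_k(1)$. Consequently,
$$\frac1k\sum_a(z_a-1)^2=o_k(1).$$

Next apply Lemma 7 to the labeling $(\sigma^1,\sigma^2)$, with empirical law $\nu$. Use the sum of the same function $f$ over the two coordinates, with $w_a=1/(1+\kappa_a)$. If $\bar w$ is the average of the $w_a$, the second moment of this function is at most
$$\frac2{k^2}\Big(\sum_aw_a^2+\sum_{a,c}w_aw_cS_{ac}^2\Big)\le\frac2{k^2}\sum_aw_a^2(1+\kappa_a)=\frac{2\bar w}k .$$
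The lemma gives $2\bar w-o_k(1)\le\sqrt{2\bar w\,\mathrm{Ent}(\nu)/\log k}$. Since $\bar w\in[1/2,1]$,
$$2\bar w\le\mathrm{Ent}(\nu)/\log k+o_k(1).$$

In row $a$ of $S$, there are at most $\log k$ entries of size at least $1/\log k$. Their sum $s_a$ satisfies $\kappa_a\le s_a^2+1/\log k$. The entropy of the row is at most $\log2+\log\log k+(1-s_a)\log k$. Hence
$$\frac{\mathrm{Ent}(\nu)}{\log k}\le2-\frac1k\sum_a\sqrt{\kappa_a}+o_k(1).$$

Combining the last two displays gives
$$\frac1k\sum_a\Big(\frac2{1+\kappa_a}-2+\sqrt{\kappa_a}\Big)=\frac1k\sum_a\frac{\sqrt{\kappa_a}\,(1-\sqrt{\kappa_a})^2}{1+\kappa_a}=o_k(1).$$
Markov's inequality finishes the proof. ∎

**Lemma 12.** *Almost surely, $kT\ge-\min(V_{\min},12\varepsilon)$, where $V_{\min}$ is the smallest value of $V$ among the three pairs of replicas.*

*Proof.* Label the closest pair $2,3$, and let $S,U,\kappa$ refer to it. By (O2) and (O3), $S^{12}=S^{13}=S'$ for a matrix with $0\preceq S'\preceq S$.

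We have $n(a,c,c)=S'_{ac}-\sum_{c'\ne c}n(a,c,c')$, and therefore
$$n(a,c,c)^2\ge S'^{\,2}_{ac}-2S'_{ac}\sum_{c'\ne c}n(a,c,c').$$
The same holds with replicas $2$ and $3$ interchanged. Insert both bounds in (14), and use $k-\|S\|^2=2\operatorname{tr}U-\|U\|^2$ and $\operatorname{tr}U=\sum_a\sum_{c\ne c'}n(a,c,c')$. This gives
$$k^2T\ge2\sum_a\sum_{c\ne c'}n(a,c,c')\,(1-S'_{ac}-S'_{ac'})-\|U\|^2 .$$
The rows of $S'$ sum to one, so every summand is nonnegative. Thus $kT\ge-V_{\min}$.

Call a color $c$ dispersed if $\kappa_c\le\varepsilon^4$. For such a color,
$$S'_{ac}\le\sqrt{S'_{cc}}\le\sqrt{S_{cc}}\le\kappa_c^{1/4}\le\varepsilon .$$
For any color, $S_{cc}\ge(S^2)_{cc}=\kappa_c$. By Lemma 11, the colors that are not dispersed contribute at most $2\varepsilon k$ to $\operatorname{tr}U$.

Keeping only the summands in which both $c$ and $c'$ are dispersed, we obtain
$$k^2T\ge2(1-2\varepsilon)(\operatorname{tr}U-4\varepsilon k)-\|U\|^2\ge-12\varepsilon k,$$
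because $\|U\|^2\le\operatorname{tr}U\le k$. ∎

It remains to control how often $V$ exceeds a small value. Let $p(s)=\mathbb P(V>s)$.

**Lemma 13.** *For $\beta^{-3}\le s\le1$, we have $\beta\,p(s)\le C\sqrt{k\log k}\;s^{-3/8}$.*

*Proof.* Let $\omega_u=e_{\sigma^1_u}-e_{\sigma^2_u}\in\mathbb R^k$ and $\chi=\omega_u\cdot\omega_v$. Averaging over independent uniform nodes gives
$$\overline\chi=0,\qquad\overline{\chi^2}=\frac{4V}k,\qquad\overline{|\chi|}\le2d^2\le2V,\qquad\overline{\chi A_\ell}=\frac{\|S^{1\ell}-S^{2\ell}\|^2}{k^2}.$$
The labeling $\omega$ vanishes outside a fraction $d$ of the nodes. Its entropy is therefore at most $C\sqrt d\log k\le CV^{1/4}\log k$.

Let $f\ge0$ be a continuous function of $S^{12}$. We estimate $\mathbb E\langle J\chi f\rangle$ on the last edge in two ways. By exchangeability of the edges and Lemma 7, in the limit it is at most
$$C\,\mathbb E\Big[f\Big(V^{5/8}\sqrt{\frac{\log k}{kr}}+V^{1/4}\frac{\log k}r\Big)\Big].\tag{17}$$
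Passing between states $(M,0)$ and $(M-1,0)$ affects only the constant here.

On the other hand, expanding the weight of the last edge shows that the same quantity equals
$$\theta[\chi f]_B+b\,[\chi f\,(A_1+A_2-2A_3)]_B+O(b^2)[|\chi|f]_B .$$
The first term is at least $-o(1)$, because $\theta\ge0$ and $\chi$ is a positive semidefinite kernel. By Lemma 4, the other terms are in the limit at least
$$\frac{2b}k\,\mathbb E\Big[f\Big(V-\frac{\|S^{13}-S^{23}\|^2}k\Big)\Big]-Cb^2\,\mathbb E[fV].\tag{18}$$

By (O2) and (O3), $S^{13}=S^{23}$ unless $\min(d_{13},d_{23})<d$. In that case their difference is $\pm(U-U')$ with $0\preceq U'\preceq U$, so its squared norm is at most $kV$. By (O1), this case has conditional probability at most $\zeta([0,d))$. Hence the first expectation in (18) is at least $\mathbb E[fV\zeta([d,1])]$.

The resulting inequality extends from continuous $f$ to bounded measurable $f\ge0$. Take $f=\mathbf 1\{V>s\}/V$. Since $V$ is nondecreasing in $d$, we have $\mathbb E[\mathbf 1\{V>s\}\zeta([d,1])]\ge p(s)^2/2$. Comparing with (17) gives
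$$\beta\,p(s)\le C\Big(\sqrt{k\log k}\,s^{-3/8}+\frac{k\log k}{\sqrt r}s^{-3/4}+kb^2\sqrt r\Big).$$
For $s\ge\beta^{-3}=r^{-3/5}$, the last two terms are $O_k(r^{-1/20})$ and are absorbed by the first. ∎

Given that replicas $1,2$ have $V>s$, each of the other two pairs has $V\le s$ with probability $(1-p(s))/2$, by (O1). These two events are disjoint by (O2). Thus $\mathbb P(V_{\min}>s)=p(s)^2$, and Lemmas 12 and 13 give
$$\beta^2\,\mathbb ET\ge-\frac{\beta^2}k\int_0^{12\varepsilon}p(s)^2\,ds\ge-\frac1\beta-C\varepsilon^{1/4}\log k .$$
This holds in every limit point, uniformly in $\theta$. Since $\varepsilon=o_k(1)$, Theorem 3(c) follows from (9) and (13). ∎

## 5. Numerical values of the constants

Letting $\beta\to\infty$ in Lemma 6 gives $P_k\ge\limsup_NN^{-1}\mathbb E\max_\Sigma\tilde X$. We bound the right side in two ways.

First, color the nodes greedily in order, ignoring the diagonal terms, which have mean zero. The interactions of node $j$ with the earlier nodes form a Gaussian vector indexed by the colors, with covariance $\frac{j-1}{Nk}W(a,a')$. Let $\Lambda_k$ be the expected maximum of $k$ independent standard Gaussians. Summing the expected gains gives
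$$P_k\ge\frac{2\Lambda_k}{3\sqrt k},\qquad c_k\ge\frac{(k-2)\Lambda_k^2}{18(k-1)} .\tag{19}$$
Since $\Lambda_3=3/(2\sqrt\pi)$, we get $c_3\ge1/(16\pi)>1/51$, as needed for Theorem 2(a).

Second, we show that as $k\to\infty$,
$$P_k=(1+o_k(1))\sqrt{\frac{\log k}k},\qquad c_k=\Big(\frac18+o_k(1)\Big)\log k .\tag{20}$$
The first formula agrees with the prediction of [2]. Its upper bound is the union bound $P_k\le\sqrt{\gamma\log k}$.

For the lower bound, fix $\eta\in(0,1)$ and count the colorings with $\tilde X\ge N\sqrt{(1-\eta)\gamma\log k}$. Two colorings that agree on a fraction $\alpha$ of the nodes have energy correlation $q^2$, where $q=(k\alpha-1)/(k-1)$. Let $I(\alpha)$ be the binary relative entropy of $\alpha$ with respect to $1/k$. By the Gaussian tail bound, the second moment of the count is within a polynomial factor of the squared first moment provided that
$$I(\alpha)\ge(1-\eta)\frac{2q^2}{1+q^2}\log k\qquad\text{for all }\alpha\in[0,1].$$

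For $\alpha\ge ek^{-\eta}$, this follows from $I(\alpha)\ge\alpha\log(k\alpha/e)$ and $2q^2/(1+q^2)\le q\le\alpha$. For smaller $\alpha$ and large $k$, it follows from
$$I(\alpha)\ge\frac{(\alpha-1/k)^2}{2\max(\alpha,1/k)}\ge\frac{k^\eta q^2}{8e}\ge2q^2\log k .$$
The second moment inequality and Gaussian concentration now give (20). This completes the proof of Theorem 2(b).

## 6. Possible generalizations

We expect Theorem 2 to have an analogue for every $k\ge3$. By Theorem 1 and (13), it would suffice to bound $\beta^2[\tau]$ below by a constant greater than $-12c_k$. The deterministic approach of Lemma 10 cannot cover all cases. For each $a<k$, put mass $\frac{k-3}{k-1}$ on $(a,a,a)$ and mass $\frac1{k-1}$ on each of $(k,a,a)$, $(a,k,a)$ and $(a,a,k)$. The marginals equal one, but
$$n\cdot\Gamma n=k+1-\frac5{k-1},$$
which exceeds $k$ for $k\ge7$. We do not know whether the analogue of Lemma 10 holds for $k=4,5,6$.

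We have not proved a matching upper bound on $\Delta_k$, and we have not made $r_0$ or $k_0$ explicit. Expanding the two first moment bounds suggests, heuristically, that the true coefficient of $\log k$ in Theorem 2(b) is $2/3$.

## 7. Conclusion

For every $k\ge3$, the maximum $k$-cut of a random regular graph of large degree has a negative correction, of size at least a constant times $N$, beyond the two terms given by the Potts spin glass. The model with symmetric random signs has no such correction, so the ground state energy depends on the fraction of antiferromagnetic bonds. For $k=3$ and for all sufficiently large $k$, the minimum $k$-section does not compensate for this correction. In these cases, the two orders identified by Zdeborová and Boettcher are the full extent of the symmetry between the two problems.
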